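\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[page]{appendix}
\usepackage[hmargin=3cm,vmargin={3cm,3.5cm}]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HS}{\textup{\textbf{S}}}
\newcommand{\HP}{\ensuremath{\mathbf{H3^{+}}}}

\title{Input-output consistency under arbitrary firing rules:\\ an exact criterion for stationary spike trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A neuron is input-output consistent if its interspike intervals have the same tail behaviour as those it receives. Lansky, Polito and Sacerdote established this property for unbalanced perfect integrators, assuming that the number of input spikes needed to fire is independent of their timing. We remove both the independence and the choice of a neuron model when the activity is stationary and ergodic in the spike index. A receiving neuron is only required to emit a positive fraction of the spikes, and to fire within a finite-mean distance of its input. A regularly-varying input of order $\alpha$ is then consistent for every such receiver if and only if $\alpha<1$ and its long intervals satisfy an explicit non-clustering condition. In that case the ratio of the two tails tends to the number of input spikes per output spike. The condition survives pooling and any number of layers, and it forces all neurons to share their long silences. For truncated means we obtain an exact criterion with no assumption on the tails. We also show that, for this class of inputs, balanced independent signs halve the tail exponent. A final result treats non-stationary inputs of any order $\alpha>0$ under a uniform tail bound.
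\end{abstract}

\section{Introduction}

The spike train of a neuron inside a network plays two roles: it is the result of one integration and the material for the next. A statistical description of the train can be used throughout the network only if integration preserves it. Heavy tails of the interspike intervals (ISIs) are a natural feature on which to test this requirement. They have accompanied stochastic Integrate and Fire (IF) models since the work of Gerstein and Mandelbrot \cite{GM}; see \cite{Burkitt} for a review of IF models and \cite{APT} for heavy tails produced by a random time change.

Lansky, Polito and Sacerdote \cite{LPS} named this requirement input-output consistency. They considered input ISIs that are regularly-varying of order $\alpha\in(0,1)$, asymptotically independent along each train and fully dependent across trains. Their main result \cite[Theorems 3.3--3.6]{LPS} is that the output of perfect integrators has the same properties, provided that the probability $p$ of an excitatory jump differs from $1/2$. The output ISI is written there as a sum of $M$ waiting times of the pooled input, where $M$ is the passage time of a random walk \emph{independent} of the waiting times.

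This independence is a strong restriction. The sign of a jump is determined by the input neuron that fires first, so signs and waiting times come from the same variables. For a leaky or adapting neuron, $M$ depends on the waiting times even when the signs do not. The literature on randomly stopped and randomly weighted sums \cite{DFK,GKPWX,HS,YCS} typically requires independent summands, or weights independent of the summands, and so it does not settle the matter. Moreover, the result of \cite{LPS} gives only sufficient conditions, while the question raised there is to characterize the consistent inputs.

We answer this question for activity that is stationary and ergodic in the spike index, asking consistency of all receivers at once. The receivers may follow any rule, as long as they emit a positive fraction of the spikes and fire within a finite-mean distance of their input. Our main result, Theorem \ref{main}, says that a regularly-varying input is consistent in this sense exactly when $\alpha<1$ and a quantitative form of asymptotic independence holds. The pairwise form used in \cite{LPS} is not enough. The result follows from a criterion for truncated means that is valid for any ISI law (Theorem \ref{general}). The class so identified is closed under pooling and transmission, and within it the equivalence of tails and the full dependence of different neurons are conclusions rather than hypotheses (Theorem \ref{network}). Two complements deal with the case $p=1/2$ (Theorem \ref{balanced}) and with the non-stationary setting of \cite{LPS} (Theorem \ref{local}).

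The closest mathematical work belongs to infinite ergodic theory. There the truncated mean of a return time is called the wandering rate, and a set has \emph{minimal wandering rate} if all its subsets of positive measure have asymptotically the same rate. This notion goes back to Thaler \cite{Thaler}. Sufficient conditions for it, expressed through the transfer operator, are given in \cite[Theorem 3.8.3]{Aaronson}, \cite{TZ} and \cite{AZ}. They essentially contain the direct half of Theorem \ref{general} for thinnings of a renewal train, and the idea of comparing truncated means instead of tails is taken from that theory. We are not aware of an earlier necessary and sufficient condition. Our non-clustering hypothesis is a weak form of Leadbetter's condition $D'$ from extreme value theory \cite{LLR}.

Section \ref{descr} introduces the model and the hypotheses, Section \ref{IOC} contains the results, and Section \ref{conc} discusses their scope. Background material and most proofs are in the appendices.

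\section{Model description}\label{descr}

We list all spike times of the network as $\dots<t_{-1}<t_0=0<t_1<\dots$. Each $t_k$ carries a mark, which records the neurons firing at that time and any other state variable or noise. We speak of a \emph{stationary regime} if the gaps $t_k-t_{k-1}$, together with the marks, form a stationary ergodic sequence. The gaps may have infinite mean, and no independence is assumed between gaps and marks.

A \emph{train} is a set $\xi=\{t_k:\xi_k=1\}$, where $\xi_k\in\{0,1\}$ is a fixed measurable function of the sequence seen from $t_k$, and
\[
q_\xi=\PP(\xi_0=1)>0 .
\]
Thus $q_\xi$ is the fraction of spike times that belong to $\xi$. The spikes of an active neuron form a train, and so does the pooled input of a neuron, which is a union of trains.

We observe $\xi$ from one of its own spikes, that is, under $\PP_\xi=\PP(\,\cdot\mid\xi_0=1)$. Its spikes are then denoted by $s_k$, with $s_0=0$, and its ISIs $\tau_k=s_k-s_{k-1}$ are stationary and ergodic. We put
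\begin{align}
\Fb_\xi(x)=\PP_\xi(\tau_1>x),\qquad u_\xi(x)=\EE_\xi[\tau_1\wedge x]=\int_0^x\Fb_\xi(y)\,dy,\qquad U_\xi=q_\xi u_\xi ,
\end{align}
and we write $\Sigma_n=\tau_0+\tau_{-1}+\dots+\tau_{1-n}$ for the total length of the $n$ ISIs preceding $\tau_1$. The train is regularly-varying of order $\alpha$ if $\Fb_\xi(vx)/\Fb_\xi(x)\to v^{-\alpha}$ for all $v>0$. Unspecified limits are taken as $x\to\infty$.

Instead of fixing the dynamics of a receiving neuron, we ask that it does not fire deep inside the silences of its input.

\begin{Definition}\label{driven}
Let $\xi$ and $\eta$ be trains of the same stationary regime. Under $\PP_\xi$, let
\[
D=\max\{t\wedge(s_1-t):\ t\in\eta\cap[0,s_1)\},\qquad \max\emptyset=0 .
\]
We say that $\eta$ is \emph{driven} by $\xi$ if $\EE_\xi D<\infty$. We say that $\eta$ is a \emph{causal subtrain} of $\xi$ if $\eta\subset\xi$ and the decision to keep $s_k$ depends only on $\tau_k,\tau_{k-1},\dots$ and, possibly, on a noise independent of $\xi$.
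\end{Definition}

A perfect integrator fires only at input spikes, so that $D=0$. The same holds for a leaky neuron with instantaneous synapses and a resting potential below threshold, with or without reversal potentials and refractoriness. Bounded delays give a bounded $D$. A neuron in a recurrent circuit is driven by the external input if the activity following an external spike dies out in a time of finite mean. When we quantify over the trains driven by $\xi$, we allow all stationary regimes that contain $\xi$.

The hypotheses of \cite{LPS} are joint regular variation of simultaneous ISIs (\textbf{H1}), asymptotic equivalence of their tails (\textbf{H2}), pairwise asymptotic independence along each train (\textbf{H3}), and full dependence across trains (\textbf{H4}). Two tails are called asymptotically equivalent there if their ratio has a limit in $(0,\infty)$. In our notation \textbf{H3} reads $\PP_\xi(\tau_{1-j}>x\mid\tau_1>x)\to0$ for each $j\ge1$. We shall use the following two hypotheses, each of which concerns a single train.

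\begin{itemize}
\item[\HP:] with $R_x=\min\{j\ge1:\tau_{1-j}>x\}$, we have $h^+(\delta)\to0$ as $\delta\downarrow0$, where
\begin{align}
h^+(\delta)=\limsup_{x\to\infty}\PP_\xi\bigl(R_x\le\delta/\Fb_\xi(x)\bigm|\tau_1>x\bigr);
\end{align}
\item[\HS:] with $n_\delta(x)=\lfloor\delta x/u_\xi(x)\rfloor$, we have $h(\delta)\to0$ as $\delta\downarrow0$, where
\begin{align}
h(\delta)=\limsup_{x\to\infty}\frac{\EE_\xi[\tau_1\wedge x;\ \Sigma_{n_\delta(x)}>x]}{u_\xi(x)} .
\end{align}
\end{itemize}

On average, one ISI out of $1/\Fb_\xi(x)$ exceeds $x$. Hypothesis \HP\ says that two such ISIs are seldom much closer than this, and it implies \textbf{H3}. The separation hypothesis \HS\ expresses the same idea for an arbitrary ISI law. We shall prove that the two coincide for regularly-varying trains of order $\alpha\in(0,1)$.

By \eqref{markov} below, the event in \HS\ has probability at most $\delta$. Hence \HS\ holds for every renewal train. More generally, it holds if $\PP_\xi(\tau_1>y\mid\tau_0,\tau_{-1},\dots)\le C\Fb_\xi(y)$ for all $y$, since then $h(\delta)\le C\delta$. By absolute continuity of the integral, it also holds whenever $\EE_\xi\tau_1<\infty$.

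\section{Input-output consistency}\label{IOC}

We first study one receiving neuron and then a whole network. To compare two trains we use the sets
\[
N_\xi(x)=\bigcup_{s\in\xi}[s,s+x),
\]
made of the instants at which $\xi$ has fired within the last $x$ time units. Let $\Lambda(A)$ be the mean length of a random set $A$ per spike time of the network, as defined in \eqref{exchange}. Then $\Lambda(N_\xi(x))=U_\xi(x)$.

The following preparatory result is the step that dispenses with independence. It assumes nothing about the way in which $\eta$ is generated.

\begin{Proposition}\label{key}
If $\xi$ satisfies \HS\ and $\eta$ is any train of the same stationary regime, then
\[
\Lambda\bigl(N_\xi(x)\setminus N_\eta(x)\bigr)=o\bigl(U_\xi(x)\bigr).
\]
In particular, $\liminf U_\eta(x)/U_\xi(x)\ge1$.
\end{Proposition}

\begin{proof}
We work under $\PP_\xi$ and write $u=u_\xi$. Fix $\varepsilon\in(0,1)$ and $\delta>0$. Let $-A$ be the last spike of $\eta$ in $(-\infty,0]$. If $A\le\varepsilon x$, then $[0,(1-\varepsilon)x)\subset N_\eta(x)$. By concavity, $u(x)-u((1-\varepsilon)x)\le\varepsilon u(x)$. Hence \eqref{exchange} gives
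\begin{align}\label{k1}
q_\xi^{-1}\Lambda\bigl(N_\xi(x)\setminus N_\eta(x)\bigr)\le\varepsilon u(x)+\EE_\xi[\tau_1\wedge x;\ A>\varepsilon x].
\end{align}
Let $n=n_\delta(x)$, which tends to infinity with $x$, and define
\[
E_k=\{s_k-s_{k-2n}\le\varepsilon x,\ \eta\cap[s_{k-2n},s_k]=\emptyset\},\qquad V_n=\{\eta\cap[s_{-n},0]=\emptyset\}.
\]
Then $\{A>\varepsilon x\}\subset\{\Sigma_{2n}>\varepsilon x\}\cup E_0$. Also $\PP_\xi(V_n)\to0$, because $A$ is finite.

We have $\tau_1\wedge x\le\varepsilon^{-1}(\tau_1\wedge\varepsilon x)$ and $u(\varepsilon x)\le u(x)$. The latter gives $2n\le n_{2\delta/\varepsilon}(\varepsilon x)$. Therefore
\begin{align}\label{k2}
\limsup_{x\to\infty}\frac{\EE_\xi[\tau_1\wedge x;\ \Sigma_{2n}>\varepsilon x]}{u(x)}\le\varepsilon^{-1}h(2\delta/\varepsilon).
\end{align}

To deal with $E_0$, consider $W=\sum_{k=0}^{n-1}(\tau_{k+1}\wedge x)\ind_{E_k}$. Suppose that $W>0$, and let $k$ be the largest index in the sum for which $E_k$ occurs. Since $[s_{-n},s_k]\subset[s_{k-2n},s_k]$, the event $V_n$ occurs and $W\le(s_k-s_0)+x\le2x$. So $W\le2x\ind_{V_n}$, and by stationarity
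\begin{align}\label{k3}
\EE_\xi[\tau_1\wedge x;\ E_0]=\frac{\EE_\xi W}{n}\le\frac{2x}{n}\,\PP_\xi(V_n)=o(u(x)),
\end{align}
where we used $x/n\sim u(x)/\delta$. By \eqref{k1}--\eqref{k3}, the upper limit of $\Lambda(N_\xi(x)\setminus N_\eta(x))/U_\xi(x)$ is at most $\varepsilon+\varepsilon^{-1}h(2\delta/\varepsilon)$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

Our first theorem shows that \HS\ is exactly the condition for consistency of the truncated means, whatever the ISI law.

\begin{Theorem}\label{general}
For a train $\xi$ of a stationary regime, the following are equivalent:
\begin{itemize}
\item[(a)] $\xi$ satisfies \HS;
\item[(b)] $U_\eta(x)\sim U_\xi(x)$ for every train $\eta$ driven by $\xi$;
\item[(c)] $U_\eta(x)/U_\xi(x)$ converges for every causal subtrain $\eta$ of $\xi$.
\end{itemize}
\end{Theorem}

For regularly-varying inputs we can pass from truncated means to tails. This gives the main result.

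\begin{Theorem}\label{main}
Let $\xi$ be a train of a stationary regime, regularly-varying of order $\alpha>0$. The following are equivalent:
\begin{itemize}
\item[(a)] $\alpha<1$ and $\xi$ satisfies \HP;
\item[(b)] for every train $\eta$ driven by $\xi$,
\begin{align}\label{law}
\Fb_\eta(x)\sim\frac{q_\xi}{q_\eta}\,\Fb_\xi(x);
\end{align}
\item[(c)] for every causal subtrain $\eta$ of $\xi$, the ratio $\Fb_\eta(x)/\Fb_\xi(x)$ has a limit in $(0,\infty)$.
\end{itemize}
Moreover, if $\alpha<1$, then \HP\ and \HS\ are equivalent for $\xi$.
\end{Theorem}

Formula \eqref{law} says that long silences occur equally often in the input and in the output. The firing rule enters only through $q_\xi/q_\eta$, the number of input spikes per output spike. Statement (c) is consistency in the sense of \textbf{H2}. Thus even this weaker requirement, imposed on all causal receivers, forces both $\alpha<1$ and \HP.

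\begin{Remark}\label{echo}
Hypothesis \textup{\textbf{H3}} cannot replace \HP. Let $(X_j)_{j\in\mathbb Z}$ be independent with $\PP(X_j>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha\in(0,1)$. Put $g(x)=\lceil\log(1+x)\rceil$ and
\[
\tau_k=\max\{X_j:\ j=k\ \text{or}\ j+g(X_j)=k\},
\]
so that each value is echoed after a logarithmic number of steps. This sequence is stationary and ergodic. For fixed $k$, the events that $X_j$ exceeds $x$ and enters this maximum are independent, and their probabilities add up to $2x^{-\alpha}$. So $\tau_k$ is finite and $\Fb(x)\sim2x^{-\alpha}$.

If $g(x)>l\ge1$, the event $\{\tau_0>x,\tau_l>x\}$ needs two different $X_j$, and its probability is at most $4x^{-2\alpha}$. Hence \textup{\textbf{H3}} holds. On the other hand, with probability asymptotic to $x^{-\alpha}$, a value in $(x,x^2]$ is echoed at index $1$. In that case $\tau_1>x$ and $R_x\le g(x^2)$. Thus $h^+(\delta)\ge1/2$ for all $\delta$, and by Theorem \ref{main} some causal receiver is inconsistent.
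\end{Remark}

For a general neuron, the existence of a stationary regime in which it is active is an assumption. For the perfect integrator it follows from the sign of the drift. Let $\xi^1,\dots,\xi^r$ be the input trains, with integer synaptic weights $w_1,\dots,w_r$, and let the threshold $b$ be a positive integer. At time $t_k$ the potential, which takes values below $b$, jumps by $\sigma_k=\sum_iw_i\xi^i_k$, and we assume $\sigma_k\le b$. If the result is at least $b$, the neuron fires and $b$ is subtracted. For jumps $\pm1$ this is the reset to zero of \cite{LPS}.

\begin{Corollary}\label{pif}
Suppose that the pooled input $\xi=\xi^1\cup\dots\cup\xi^r$ is regularly-varying of order $\alpha\in(0,1)$ and satisfies \HP, and that $\mu=\sum_iw_iq_{\xi^i}>0$. Then the stationary regime can be enlarged so as to include the potential. In any such regime the output is a train $\eta$ with $q_\eta=\mu/b$, and
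\[
\Fb_\eta(x)\sim\frac{b\,q_\xi}{\mu}\,\Fb_\xi(x).
\]
\end{Corollary}

If the jumps are $\pm1$ and a fraction $p>1/2$ of them is excitatory, the constant is $b/(2p-1)$. It is the same for all dependence structures among the signs, and between the signs and the waiting times.

At $p=1/2$, the case left aside in \cite{LPS}, the output contains a vanishing fraction of the spikes and consistency is lost. The exponent below is well known for renewal inputs (see e.g.\ \cite{RD}). The point here is that \HP\ alone determines it.

\begin{Theorem}\label{balanced}
Let $\xi$ be regularly-varying of order $\alpha\in(0,1)$ and satisfy \HP. Give its spikes independent fair signs $\pm1$, independent of $\xi$. Let $Z$ be the first firing time of a perfect integrator with threshold $b$, started from zero at $s_0=0$. Then there are $c,C\in(0,\infty)$ such that, for all large $x$,
\[
c\,\Fb_\xi(x)^{1/2}\le\PP_\xi(Z>x)\le C\,\Fb_\xi(x)^{1/2}.
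\]
\end{Theorem}

We now turn to several neurons. To iterate Theorem \ref{main}, we need its hypothesis to pass to pooled trains and to outputs. The necessity part of our criterion is what provides this.

\begin{Theorem}\label{network}
Let $\xi^1,\dots,\xi^d$ be trains of one stationary regime, and let $1\le r\le d$. Suppose that the inputs $\xi^1,\dots,\xi^r$ satisfy \HS, and that each $\xi^i$ with $i>r$ is driven by the union of some of the trains $\xi^1,\dots,\xi^{i-1}$. Let $\mathcal T$ be the family of all non-empty unions of $\xi^1,\dots,\xi^d$.
\begin{itemize}
\item[(i)] Every member of $\mathcal T$ satisfies \HS, and $U_\xi\sim U_\eta$ for all $\xi,\eta\in\mathcal T$.
\item[(ii)] If one member of $\mathcal T$ is regularly-varying of order $\alpha\in(0,1)$, then all are, all satisfy \HP, and \eqref{law} holds for all $\xi,\eta\in\mathcal T$.
\item[(iii)] Under the assumption of (ii), fix $\xi\in\mathcal T$, and let $(a_i^-,a_i^+]$ be the ISI of $\xi^i$ that contains the midpoint $\tau_1/2$. Under $\PP_\xi(\,\cdot\mid\tau_1>x)$,
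\[
x^{-1}\bigl((a_1^-,a_1^+),\dots,(a_d^-,a_d^+)\bigr)\longrightarrow\bigl((0,Y),\dots,(0,Y)\bigr)
\]
in distribution, where $\PP(Y>v)=v^{-\alpha}$ for $v\ge1$.
\end{itemize}
\end{Theorem}

Part (ii) gives \textbf{H2} and \textbf{H3} for the ISI laws of all neurons, at any depth. Part (iii) is a conditional form of \textbf{H1} and \textbf{H4} with an explicit limit: a long silence of one neuron is, to first order, a silence of all of them, with the same beginning and the same end. No relation between the tails of different inputs has been assumed. In particular, trains of one stationary regime that satisfy \HP\ cannot have two different orders in $(0,1)$.

Finally, we return to the setting of \cite{LPS}, in which the waiting times $(\tau_k)_{k\ge1}$ of the pooled input need not be stationary and are only pairwise asymptotically independent. By Remark \ref{echo}, some restriction on the receivers is now unavoidable. Consider $d$ output ISIs, of the same neuron or of different ones, and write
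\[
Z_i=\sum_{k\in I_i}\tau_k,\qquad J_k=\{i:k\in I_i\},\qquad \rho=\max(I_1\cup\dots\cup I_d),
\]
where the $I_i$ are random finite non-empty sets of positive integers, which may depend on the waiting times. For $J\subset\{1,\dots,d\}$, let $\bm e_J\in\{0,1\}^d$ be the indicator vector of $J$. The next result is proved by the usual single large jump argument (compare \cite{HS,JM}).

\begin{Theorem}\label{local}
Let $\Fb$ be a survival function, regularly-varying of order $\alpha>0$. Assume that:
\begin{itemize}
\item[(1)] $\PP(\tau_k>x,\tau_l>x)=o(\Fb(x))$ for $k\ne l$;
\item[(2)] $\PP(\tau_k>x,J_k=J)/\Fb(x)\to c_{k,J}$ for each $k$ and each non-empty $J$;
\item[(3)] for some $C<\infty$ and $\beta>1+\alpha$, $\PP(\tau_k>y,\rho\ge n)\le Cn^{-\beta}\Fb(y)$ for all $k,n\ge1$ and $y>0$.
\end{itemize}
Then $c_J=\sum_kc_{k,J}$ is finite. For every bounded Lipschitz function $f$ on $[0,\infty)^d$ that vanishes near the origin, the vector $\bm Z=(Z_1,\dots,Z_d)$ satisfies
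\begin{align}\label{mrv}
\frac{\EE f(\bm Z/x)}{\Fb(x)}\longrightarrow\sum_{J\ne\emptyset}c_J\int_0^\infty f(v\bm e_J)\,\alpha v^{-\alpha-1}\,dv .
\end{align}
Hence $\bm Z$ is regularly-varying of order $\alpha$ if some $c_J$ is positive, and for non-empty $H\subset\{1,\dots,d\}$,
\[
\PP(Z_i>x\text{ for all }i\in H)/\Fb(x)\longrightarrow\sum_{J\supset H}c_J .
\]
\end{Theorem}

Suppose, as in \cite{LPS}, that (1) holds, that $\PP(\tau_k>x)\sim c_k\Fb(x)$ with $c_k>0$, and that the index sets are independent of the waiting times. Suppose also that $\rho$ has an exponential tail, as do the passage times of a walk with $p\ne1/2$ (conditioned to be finite if $p<1/2$). If $\sup_k\PP(\tau_k>y)\le C\Fb(y)$ for all $y$, the theorem applies with $c_J=\sum_kc_k\PP(J_k=J)$. ISIs with disjoint index sets are then asymptotically independent, and ISIs that share an index with positive probability are fully dependent. These are the conclusions of \cite[Theorems 3.3--3.6]{LPS}, now for every $\alpha>0$ and with the limit measure identified.

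\begin{Remark}
Some uniformity in $k$ is needed in any statement of this kind, although it is left implicit in \cite{LPS}. Take independent $\tau_k=e^{k^2}X_k$, with $X_k$ as in Remark \ref{echo}, and an independent walk with $1/2<p<1$ and passage time $M$. The $\tau_k$ have asymptotically equivalent tails. However, $Z=\tau_1+\dots+\tau_M\ge e^{M^2}$ and $\PP(M>n)\ge(1-p)^n$, so that $\PP(Z>x)$ decays more slowly than any power of $x$.
\end{Remark}

\section{Conclusions}\label{conc}

In a stationary regime, consistency for all driven receivers is a property of the input that can be read from its own ISI sequence. Among regularly-varying inputs it holds exactly when $\alpha<1$ and \HP\ is satisfied. Leakage, reversal potentials, delays and dependence between signs and times then affect the output tail only through the fraction of spikes that the neuron emits.

The scope of the result should be kept in mind. The necessity concerns the class of all causal receivers, and a particular neuron may be consistent for other inputs as well, as Theorem \ref{local} shows. Joint stationarity in the spike index is also a real assumption on the dependence between neurons. By Theorem \ref{network} it forces the heavy-tailed trains of our class to pause together, so it does not describe neurons with unrelated silences of infinite mean. That situation, and the exact asymptotics in Theorem \ref{balanced}, are not treated here.

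\begin{appendices}

\section{Mathematical background}

Let $\theta$ be the shift that moves the origin from $t_0$ to $t_1$, let $\xi$ be a train, and let $M=\min\{k\ge1:\xi_k=1\}$. By the ergodic theorem, every train is unbounded in both directions. We use two classical facts on induced transformations \cite[Section 1.5]{Aaronson}. First, $\theta^M$ preserves $\PP_\xi$ and is ergodic. Second, for measurable $f\ge0$, Kac's formula holds:
\[
\EE f=q_\xi\,\EE_\xi\sum_{k=0}^{M-1}f\circ\theta^k .
\]

\begin{Definition}
A jointly measurable random set $A\subset\mathbb R$ is \emph{covariant} if $A\circ\theta=A-t_1$. For such a set, with $|\cdot|$ denoting Lebesgue measure, we put
\begin{align}\label{exchange}
\Lambda(A)=\EE\,\bigl|A\cap[0,t_1)\bigr|=q_\xi\,\EE_\xi\bigl|A\cap[0,s_1)\bigr| .
\end{align}
\end{Definition}

The second equality is Kac's formula, and it holds for every train $\xi$. The functional $\Lambda$ is monotone and additive. Under $\PP_\xi$ we have $N_\xi(x)\cap[0,s_1)=[0,\tau_1\wedge x)$, whence $\Lambda(N_\xi(x))=U_\xi(x)$.

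The function $u_\xi$ is positive, non-decreasing and concave on $(0,\infty)$, and $\Fb_\xi(x)\le u_\xi(x)/x\to0$. Since $y\mapsto y\wedge x$ is subadditive, Markov's inequality gives
\begin{align}\label{markov}
\PP_\xi(s_n>x)=\PP_\xi(\Sigma_n>x)\le n\,u_\xi(x)/x .
\end{align}

Let $\Fb$ be a survival function, $u(x)=\int_0^x\Fb(y)\,dy$ and $\alpha\in(0,1)$. By Karamata's theorem and the monotone density theorem \cite[Theorems 1.5.11 and 1.7.2]{BGT}, $\Fb$ is regularly-varying of order $\alpha$ if and only if $u(vx)/u(x)\to v^{1-\alpha}$ for all $v>0$, and in that case
\begin{align}\label{karamata}
x\Fb(x)\sim(1-\alpha)\,u(x).
\end{align}

\begin{Remark}\label{transfer}
Consequently, if $\xi$ is regularly-varying of order $\alpha\in(0,1)$ and $U_\eta\sim U_\xi$, then $\eta$ is regularly-varying of the same order and \eqref{law} holds.
\end{Remark}

Now let $\Fb$ be regularly-varying of any order $\alpha>0$, and let $\alpha'>\alpha$. There are $C$ and $x_0$ such that
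\begin{align}\label{potter}
\Fb(x/v)\le Cv^{\alpha'}\Fb(x),\qquad v\ge1,\ x\ge x_0 .
\end{align}
For $x/v\ge x_0$ this is Potter's bound \cite[Theorem 1.5.6]{BGT}. The other case follows, with a larger $C$, from the bound at $v=x/x_0$ and from $\Fb\le1$.

Finally, a vector $\bm Z\in[0,\infty)^d$ is regularly-varying of order $\alpha$ if, for such an $\Fb$, the measures $\PP(\bm Z/x\in\cdot)/\Fb(x)$ converge to a non-zero measure, finite away from the origin, on its continuity sets bounded away from the origin. It suffices to test this convergence on bounded Lipschitz functions that vanish near the origin.

\section{Proofs}

In the next two proofs we omit the subscript $\xi$ from $\PP_\xi$, $\EE_\xi$, $\Fb_\xi$ and $u_\xi$.

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
\emph{(a) implies (b).} Let $\eta$ be driven by $\xi$, and let $y\in[0,s_1)$ belong to $N_\eta(x)\setminus N_\xi(x)$. Then $y\ge x$, so that $\tau_1>x$, and $\eta$ has a spike $t\in(y-x,y]\subset(0,s_1)$. Either $t\le D$, and then $y\in[x,x+D)$, or $t\ge s_1-D$, and then $y\in[s_1-D,s_1)$. Hence
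\[
\Lambda\bigl(N_\eta(x)\setminus N_\xi(x)\bigr)\le2q_\xi\,\EE[D;\ \tau_1>x]\longrightarrow0 .
\]
As $U_\xi$ is positive and non-decreasing, $\limsup U_\eta/U_\xi\le1$. Proposition \ref{key} gives the matching lower bound.

\emph{(b) implies (c)}, because $D=0$ for a subtrain.

\emph{(c) implies (a).} Suppose that \HS\ fails. Since $h$ is non-decreasing, there is $c>0$ with $h(\delta)>4c$ for all $\delta>0$. Moreover $u(x)\to\infty$, because \HS\ holds when the mean is finite. We construct a causal subtrain for which the ratio in (c) oscillates.

Set $y_0=1$. For $l=1,2,\dots$, put $\delta_l=2^{-l-2}/y_{l-1}$ and choose $x_l>y_{l-1}$ such that, with $n_l=n_{\delta_l}(2x_l)$,
\[
\EE[\tau_1\wedge2x_l;\ \Sigma_{n_l}>2x_l]\ge4c\,u(2x_l).
\]
This implies
\begin{align}\label{n1}
\EE[\tau_1\wedge x_l;\ \Sigma_{n_l}>2x_l]\ge2c\,u(x_l).
\end{align}
Then choose $K_l\ge x_l$ and $y_l\ge K_l+1$, in this order, so that
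\begin{align}\label{n2}
x_l\,n_l\,\Fb(K_l)\le c\,u(x_l),\qquad u(y_l)\ge l\,(K_l+1).
\end{align}
The sequences $x_l$, $K_l$ and $y_l$ increase to infinity.

Say that $s_j$ is \emph{erased at level $l$} if
\[
s_j-s_{j-n_l}>x_l\qquad\text{and}\qquad\tau_j\le K_l ,
\]
and let $\eta$ consist of the spikes that are erased at no level. By \eqref{markov}, erasure at level $l$ has probability at most $n_lu(x_l)/x_l\le2\delta_l$. Since $\sum_l2\delta_l\le1/2$, the set $\eta$ is a train. It is a causal subtrain, and it is a function of $\xi$ alone.

Consider first the scale $y_l$. If $s_0\in\eta$, the ISI of $\eta$ ending at $s_0$ is at least $\tau_0$. If $\tau_0>K_l$, the spike $s_0$ can be erased only at levels above $l$. Hence
\[
\frac{U_\eta(y_l)}{q_\xi}\ge\EE[\tau_0\wedge y_l;\ s_0\in\eta]\ge u(y_l)-K_l-y_l\sum_{i>l}2\delta_i\ge u(y_l)-K_l-1 .
\]
By \eqref{n2}, $U_\eta(y_l)/U_\xi(y_l)\ge1-1/l$.

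Consider next the scale $x_l$, and the event
\[
G_l=\{\Sigma_{n_l}>2x_l,\ \tau_j\le K_l\text{ for }-n_l<j\le0\}.
\]
On $G_l$, every spike $s_j\in[-x_l,0]$ has $-n_l<j\le0$ and $s_j-s_{j-n_l}\ge s_j-s_{-n_l}>x_l$, so it is erased. Therefore $N_\eta(x_l)$ does not meet $[0,s_1)$. Since $N_\eta(x_l)\subset N_\xi(x_l)$, formulae \eqref{exchange}, \eqref{n1} and \eqref{n2} give
\[
U_\xi(x_l)-U_\eta(x_l)\ge q_\xi\,\EE[\tau_1\wedge x_l;\ G_l]\ge q_\xi\bigl(2c\,u(x_l)-x_ln_l\Fb(K_l)\bigr)\ge c\,U_\xi(x_l).
\]
So $U_\eta/U_\xi$ has upper limit $1$ and lower limit at most $1-c$, and (c) fails.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{For $\alpha<1$, \HS\ implies \HP.} Put $\delta'=2\delta/(1-\alpha)$. By \eqref{karamata}, $\delta/\Fb(x)\le\delta'x/u(x)$ for large $x$. Hence
\[
x\,\PP\bigl(\tau_1>x,\ R_x\le\delta/\Fb(x)\bigr)\le\EE[\tau_1\wedge x;\ \Sigma_{n_{\delta'}(x)}>x],
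\]
and $h^+(\delta)\le h(\delta')/(1-\alpha)$.

\emph{For $\alpha<1$, \HP\ implies \HS.} Fix $\gamma\in(0,1)$, and put $y=\gamma x$ and $n=n_\delta(x)$. For large $x$ we have $n\le\delta/\Fb(x)\le2\gamma^{-\alpha}\delta/\Fb(y)$. Splitting according to the values of $\tau_1$ and $R_y$,
\[
\EE[\tau_1\wedge x;\ \Sigma_n>x]\le u(y)+x\,\PP(\tau_1>y,\ R_y\le n)+\EE[\Sigma_n;\ \tau_1>y,\ R_y>n].
\]
By stationarity, the last term is at most
\[
\sum_{j=1}^n\EE[\tau_{1-j};\ \tau_{1-j},\dots,\tau_0\le y<\tau_1]=\sum_{j=1}^n\EE[\tau_0;\ \tau_0,\dots,\tau_{j-1}\le y<\tau_j]\le u(y),
\]
since the events in the second sum are disjoint. Dividing by $u(x)\ge x\Fb(x)$, we obtain
\[
h(\delta)\le2\gamma^{1-\alpha}+\gamma^{-\alpha}h^+(2\gamma^{-\alpha}\delta).
\]
Let $\delta\downarrow0$ and then $\gamma\downarrow0$.

\emph{(a) implies (b), and (b) implies (c).} The first implication follows from the equivalence just proved, Theorem \ref{general} and Remark \ref{transfer}. The second is immediate.

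\emph{(c) implies (a).} Suppose first that $\alpha<1$. Then $u(x)\to\infty$, so convergence of $\Fb_\eta/\Fb_\xi$ implies convergence of $U_\eta/U_\xi$. Theorem \ref{general} gives \HS, and hence \HP.

It remains to show that (c) fails when $\alpha\ge1$. By Fatou's lemma,
\[
\frac{u(x)}{x\Fb(x)}=\int_0^1\frac{\Fb(vx)}{\Fb(x)}\,dv\longrightarrow\infty .
\]
Choose $x_l\to\infty$ with $2^{-l}u(x_l)\ge l\,x_l\Fb(x_l)$. Let $\Pi=(\Pi_l)_{l\ge1}$ be independent Poisson processes on $\mathbb R$ with rates $2^{-l}/x_l$, independent of $\xi$. Each point of $\Pi_l$ starts a dead time of length $x_l$. That is, a spike $s\in\xi$ is kept in $\eta$ if and only if $\Pi_l\cap(s-x_l,s]=\emptyset$ for all $l$. Given $\xi$, each spike is kept with probability $e^{-1}$.

We check that this is a stationary regime. Let $\vartheta$ be the shift of the ISI sequence $\omega$. The map $(\omega,\Pi)\mapsto(\vartheta\omega,\Pi-s_1)$ preserves the product measure. Let $f$ and $g$ be bounded, with $\EE g(\Pi)=0$. Since $\Pi$ is mixing under translations and $s_k\to\infty$, conditioning on $\omega$ gives
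\[
\EE\bigl[f(\omega)g(\Pi)\,f(\vartheta^k\omega)g(\Pi-s_k)\bigr]\longrightarrow0\qquad\text{as }k\to\infty .
\]
So the ergodic averages of $f(\omega)g(\Pi)$ tend to zero in $L^2$, while those of $f(\omega)$ tend to $\EE f$. These functions span a dense subspace, and ergodicity follows. Thus $\eta$ is a causal subtrain.

Suppose that $0\in\eta$ and that $\Pi_l$ has a point in $(0,\tau_1\wedge x_l)$. Then $\eta$ has no spike in $(0,x_l]$. The event $\{0\in\eta\}$ depends only on the restriction of $\Pi$ to $(-\infty,0]$. Using $1-e^{-a}\ge a/2$ for $a\in[0,1]$, we get
\[
\Fb_\eta(x_l)\ge\EE\Bigl[1-\exp\Bigl(-2^{-l}\,\frac{\tau_1\wedge x_l}{x_l}\Bigr)\Bigr]\ge\frac{2^{-l}u(x_l)}{2x_l}\ge\frac l2\,\Fb(x_l).
\]
The ratio in (c) is therefore unbounded.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{pif}}]
Define $(Q_k)_{k\in\mathbb Z}$ by $Q_0=0$ and $Q_k-Q_{k-1}=\sigma_k$. By the ergodic theorem, $Q_k/k\to\mu>0$ as $k\to\pm\infty$. Hence $Q_k^*=\max_{j\le k}Q_j$ is finite. The variables $Q_k^*-Q_k$ and $\Delta_k=Q_k^*-Q_{k-1}^*\in\{0,\dots,b\}$ are fixed functions of the regime seen from $t_k$.

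Take $\varphi_0$ uniform on $\{0,\dots,b-1\}$ and independent of the regime, and define $\varphi_k\in\{0,\dots,b-1\}$ by $\varphi_k\equiv\varphi_{k-1}+\Delta_k$ modulo $b$. Adding $\varphi_k$ to the marks preserves stationarity. Put $Y_k=\varphi_k-(Q_k^*-Q_k)<b$. If $\Delta_k=0$, then $Y_k=Y_{k-1}+\sigma_k$. If $\Delta_k>0$, then $Y_{k-1}+\sigma_k=\varphi_{k-1}+\Delta_k\in[0,2b)$, and $Y_k=\varphi_k$ is this number reduced modulo $b$. So $(Y_k)$ follows the dynamics of the integrator. Since the original regime is ergodic, almost every ergodic component of the enlarged sequence has it as a marginal. Any such component is the required regime.

In any stationary regime that includes the potential, the firing indicators satisfy
\[
b(\eta_1+\dots+\eta_n)=Q_n+Y_0-Y_n .
\]
As $Y_n/n\to0$ in probability, $bq_\eta=\mu$. Firing requires $\sigma_k>0$, so $\eta\subset\xi$, and Theorem \ref{main} applies.
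\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{balanced}}]
We have $Z=s_M$, where $M$ is the passage time of a simple symmetric random walk through $b$ and is independent of $\xi$. By the reflection principle, $\PP(M>n)\sim b\sqrt{2/(\pi n)}$ as $n\to\infty$. Hence $\EE[M\wedge n]=O(\sqrt n)$.

For the upper bound, take $n=\lceil1/\Fb_\xi(x)\rceil$. By \eqref{markov} and \eqref{karamata},
\[
\PP_\xi(Z>x)\le\PP(M>n)+\EE[M\wedge n]\,\frac{u_\xi(x)}{x}=O\bigl(\Fb_\xi(x)^{1/2}\bigr).
\]

For the lower bound, choose $\delta$ with $h^+(\delta)<1/2$ and take $n=\lfloor\delta/\Fb_\xi(x)\rfloor$. The events $\{\tau_k>x\ge\tau_{k-1},\dots,\tau_{k-n}\}$, $1\le k\le n$, are disjoint, and for large $x$ each has probability at least $\Fb_\xi(x)/2$. So $\PP_\xi(s_n>x)\ge\delta/4$ for large $x$, and
\[
\PP_\xi(Z>x)\ge\PP(M>n)\,\PP_\xi(s_n>x)\ge c\,\Fb_\xi(x)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{network}}]
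(i) We first show that if $\xi$ satisfies \HS\ and $\eta$ is a train with $U_\eta\sim U_\xi$, then $\eta$ satisfies \HS. For every train $\eta'\subset\eta$ of the regime, Proposition \ref{key} gives
\[
(1-o(1))\,U_\xi\le U_{\eta'}\le U_\eta ,
\]
so that $U_{\eta'}\sim U_\eta$. If \HS\ failed for $\eta$, the proof of Theorem \ref{general} would provide a subtrain $\eta'$, a function of $\eta$ alone, for which this is false.

Next, let $\xi$ and $\xi'$ both satisfy \HS. Applying Proposition \ref{key} in both directions gives $U_\xi\sim U_{\xi'}$ and
\begin{align}\label{symdiff}
\Lambda\bigl(N_\xi(x)\,\triangle\,N_{\xi'}(x)\bigr)=o\bigl(U_\xi(x)\bigr).
\end{align}
Since $N_{\xi\cup\xi'}(x)=N_\xi(x)\cup N_{\xi'}(x)$, it follows that $U_{\xi\cup\xi'}\sim U_\xi$. So the union satisfies \HS. Likewise, by Theorem \ref{general}(b) and the first paragraph, \HS\ passes from a train to every train driven by it. Induction on $i$ now proves (i).

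(ii) This follows from (i), Remark \ref{transfer} and the last assertion of Theorem \ref{main}.

(iii) Let $\eta$ be one of the $\xi^i$. Fix $\varepsilon\in(0,1/2)$ and put $y=\varepsilon x$. By \eqref{symdiff} and \eqref{karamata},
\begin{align}\label{small}
y^{-1}\Lambda\bigl(N_\xi(y)\,\triangle\,N_\eta(y)\bigr)=o\bigl(\Fb_\xi(x)\bigr).
\end{align}
If $\eta$ has a spike $t\in[y,\tau_1-y]$, then $[t,t+y)$ is contained in $[0,s_1)$ and in $N_\eta(y)\setminus N_\xi(y)$. By \eqref{exchange} and \eqref{small}, this event has $\PP_\xi$-probability $o(\Fb_\xi(x))$.

Let $\zeta$ be the set of spikes $s\in\xi$ that start an ISI of $\xi$ longer than $x$ and satisfy $\eta\cap(s-y,s+y)=\emptyset$. Either $\zeta$ is almost surely empty, or it is a train whose ISIs all exceed $y$. In the second case $N_\zeta(y)\subset N_\xi(y)\setminus N_\eta(y)$, so that
\[
q_\zeta\,y=U_\zeta(y)\le\Lambda\bigl(N_\xi(y)\setminus N_\eta(y)\bigr).
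\]
By \eqref{small}, $\PP_\xi(0\in\zeta)=q_\zeta/q_\xi=o(\Fb_\xi(x))$. The same argument applies to the spikes that end an ISI longer than $x$.

Hence, with probability tending to one given $\tau_1>x$, the train $\eta$ fires in $(-y,y)$ and in $(\tau_1-y,\tau_1+y)$, but not in $[y,\tau_1-y]$. On this event $|a_i^-|<\varepsilon x$ and $|a_i^+-\tau_1|<\varepsilon x$. Since $\varepsilon$ is arbitrary and the conditional law of $\tau_1/x$ converges to that of $Y$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{local}}]
If $J_k\ne\emptyset$, then $\rho\ge k$. So (3) gives $c_{k,J}\le Ck^{-\beta}$, and $c_J$ is finite.

We use the maximum norm and fix $\alpha'\in(\alpha,\beta-1)$. If $n\le\rho<2n$ and $\|\bm Z\|>x$, then $\tau_k>x/(2n)$ for some $k<2n$. By (3) and \eqref{potter}, for $x\ge x_0$ this event has probability at most $C_1n^{1+\alpha'-\beta}\Fb(x)$. Summing over $n=K,2K,4K,\dots$, we get
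\begin{align}\label{cut}
\PP(\|\bm Z\|>x,\ \rho\ge K)\le C_2K^{1+\alpha'-\beta}\Fb(x),\qquad K\ge1,\ x\ge x_0 .
\end{align}

We may assume that $|f|\le1$, that $f$ has Lipschitz constant at most one, and that $f(\bm z)=0$ for $\|\bm z\|\le a$, where $a>0$. Fix $K$ and put
\[
\Phi_x=\sum_{k<K}f(\tau_k\bm e_{J_k}/x).
\]
By \eqref{cut} and (3), for large $x$,
\begin{align}\label{l1}
\EE\bigl[\,|f(\bm Z/x)-\Phi_x|;\ \rho\ge K\bigr]\le\bigl(C_2K^{1+\alpha'-\beta}+CK^{1-\beta}\bigr)\Fb(ax).
\end{align}

Now let $0<\gamma<a/(2K)$. By (1), outside an event of probability $o(\Fb(x))$, at most one of the $\tau_k$ with $k<K$ exceeds $\gamma x$. Suppose that this is so and that $\rho<K$. If none of these $\tau_k$ exceeds $ax/2$, then $f(\bm Z/x)=\Phi_x=0$. If $\tau_k>ax/2$, then $\Phi_x=f(\tau_k\bm e_{J_k}/x)$ and $\|\bm Z-\tau_k\bm e_{J_k}\|\le K\gamma x$. Using (3) with $n=1$, we find
\begin{align}\label{l2}
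\limsup_{x\to\infty}\frac{\EE\bigl[\,|f(\bm Z/x)-\Phi_x|;\ \rho<K\bigr]}{\Fb(x)}\le CK^2\gamma\,(a/2)^{-\alpha}.
\end{align}
As $\gamma$ is arbitrarily small, the left-hand side is zero.

Finally, by (2), $\PP(\tau_k>vx,J_k=J)/\Fb(x)\to c_{k,J}v^{-\alpha}$ for every $v>0$. Therefore
\[
\frac{\EE\Phi_x}{\Fb(x)}\longrightarrow\sum_{k<K}\sum_{J\ne\emptyset}c_{k,J}\int_0^\infty f(v\bm e_J)\,\alpha v^{-\alpha-1}\,dv .
\]
Combining this with \eqref{l1} and \eqref{l2} and letting $K\to\infty$ proves \eqref{mrv}. The last assertion follows because $\{\bm z:z_i>1\text{ for all }i\in H\}$ is bounded away from the origin and is a continuity set of the limit measure.
\end{proof}

\end{appendices}

\end{document}
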